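\documentclass[a4paper,10pt]{article}

\usepackage{a4wide,amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{Best Possible $L_1$ Rates for the Kolmogorov and Kuiper Discrepancy Principles in Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best $L_1$ rate of a kernel density estimator whose bandwidth is chosen by the discrepancy principle with the Kolmogorov distance or a fixed Kuiper distance. The kernel has bounded variation and order $\ell\ge2$. The densities are supported in $[0,1]$ and form a sufficiently large ball in the Sobolev space $W^{\beta,1}$, $1\le\beta<\ell$. Under the best threshold, the worst-case error has exact order
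$$n^{-\beta^2/(2\beta^2+\min\{\beta+1,\ell\})},$$
which exceeds the error of a good deterministic bandwidth by a power of $n$. If the smallest or the largest solution of the discrepancy equation is used, the lower bound holds even for thresholds that depend on the sample and on the true density. For these two solutions and a Baire-generic density, it almost surely holds infinitely often, up to a factor that vanishes arbitrarily slowly. We also find the exact rates for the thresholds of Vapnik and of Eggermont and LaRiccia, and the best rate for Kuiper distances of order $O(n^\kappa)$, $\kappa<1/(2\beta+1)$.
\end{abstract}

\section{Introduction}

We ask how accurate a kernel density estimator can be if its bandwidth is chosen by the {\em discrepancy principle}, when the threshold may be tuned in any way at all.

Let $X_1,\dots,X_n$ be an iid sample with density $f$, distribution function $F$ and empirical distribution function $F_n$. A {\em kernel of order $\ell$} is a function $K$ with $\int(1+|u|^\ell)|K(u)|du<\infty$ and $\int K=1$ whose moments of orders $1,\dots,\ell-1$ vanish, while that of order $\ell$ does not. With $K_h=h^{-1}K(\cdot/h)$, put
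$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \hat F_n^h=F_n*K_h,\qquad e(h)=\|\hat f_h-f\|_1 .$$
Given a distance $d$ and a {\em threshold} $s>0$, the discrepancy principle selects a solution $h$ of
\begin{align}
D(h):=d(F_n,\hat F_n^h)=s. \label{dp}
\end{align}
We write $d(F,G)=|F-G|_d$, where
$$|G|_d=\|G\|_\infty\qquad\text{or}\qquad |G|_d=\sup_{a_1\le b_1\le\dots\le a_k\le b_k}\sum_{i=1}^k|G(b_i)-G(a_i)|.$$
The first choice is the {\em Kolmogorov distance}, for which we set $k=1$ and $c_d=1$. The second is the {\em Kuiper distance of order $k$} of \cite{DK}, for which we set $c_d=2k$.

The principle originates in the theory of ill-posed problems \citep{Mor}. For kernel estimators, thresholds of order $n^{-1/2}$ appear in \cite{Dav}, \cite{Vap} and \cite{HW}. They undersmooth smooth densities, and for this reason \cite{ELR} proposed $s=0.35n^{-2/5}$. The closest work to ours is \cite{Mil}, who treats these variants together. His Theorem 3.3 extends the result of Eggermont and LaRiccia. It shows that if $d$ is fixed, $f\in W^{\ell,1}$ and $s=cn^{-\gamma}$ with $0<\gamma<1/2$, then $n^{\gamma/\ell}h$ converges almost surely to a positive constant. Thus a change of threshold gives a bandwidth of the optimal order, provided that $f$ has as many derivatives as the kernel can use. Mildenberger also notes that (\ref{dp}) may have several solutions. Eggermont and LaRiccia take the smallest one, the approach of Davies suggests the largest, and the choice plays no role in his results.

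We show that no change of threshold restores the optimal rate when the smoothness $\beta$ satisfies $1\le\beta<\ell$. The best rate is then
\begin{align}
r_n:=\min\Big\{n^{-\frac{\beta^2}{2\beta^2+\ell}},\ (n^\beta k)^{-\frac{\beta}{2\beta^2+\beta+1}}\Big\} \label{rate}
\end{align}
in place of $n^{-\beta/(2\beta+1)}$. For fixed $d$ this means $n^{-1/4}$ in place of $n^{-1/3}$ if $\beta=1$, and $n^{-4/11}$ in place of $n^{-2/5}$ if $\beta=2$ and $\ell\ge3$. The loss is not a general price of data-driven bandwidths: for regular kernels, the selector of \cite{DL} is asymptotically within a factor $3$ of the best $L_1$ risk for every density.

Limitations of residual-based rules are known in other models, see \cite{BHR} for Gaussian sequences and \cite{CW} for kernel regression. Those results concern adaptation to unknown smoothness, and the random fluctuation of the residual is central to them. In our setting the smoothness is known and the fluctuation is negligible. We are not aware of an earlier lower bound for the rate of (\ref{dp}) that covers all thresholds.

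In Section 2 we bound the error for a large class of thresholds and show that $r_n$ is attained. In Section 3 we construct densities for which $D$ is nearly constant over all good bandwidths and returns to the same level on both sides of them. This gives matching lower bounds, including one for thresholds chosen with knowledge of $f$ and of the sample. Section 4 shows that the latter bound describes a generic fixed density. Section 5 summarizes the results and their scope.

\section{Existence and upper bounds}

Throughout the paper we assume that
\begin{itemize}
\item $K$ is a kernel of order $\ell\ge2$ with finite total variation $\mathrm{TV}(K)$,
\item $\beta$ is a real number with $1\le\beta<\ell$,
\item $k$ may depend on $n$, and $k=O(n^\kappa)$ for some $0\le\kappa<1/(2\beta+1)$.
\end{itemize}
The kernel need not be symmetric, nonnegative or compactly supported.

For $\beta=m+\alpha$ with $m\in\mathbb N$ and $0\le\alpha<1$, the norm of $W^{\beta,1}(\mathbb R)$ is
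$$\|g\|_{(\beta)}=\sum_{j=0}^m\|g^{(j)}\|_1+\int\frac{\|g^{(m)}(\cdot+t)-g^{(m)}\|_1}{|t|^{1+\alpha}}\,dt,$$
where the integral is omitted if $\alpha=0$. Let $\mathcal F^\beta$ be the set of densities in $W^{\beta,1}(\mathbb R)$ that vanish outside $[0,1]$, and let $\mathcal F^\beta(L)$ consist of those with norm at most $L$. We always take $L$ larger than the norm of some $C^\infty$ member of $\mathcal F^\beta$. We have $\|g\|_\infty\le\|g\|_{(\beta)}$, and Taylor's formula gives the standard bias bounds
\begin{align}
\|g-g*K_h\|_1\le C\|g\|_{(\beta)}h^\beta,\qquad \|g-g*K_h\|_1\le C\|g\|_{(\ell)}h^\ell. \label{bias}
\end{align}
Splitting the integral in the norm at $|t|=\tau\le1$ shows that
\begin{align}
\|g^{(j)}\|_1\le M\tau^{-j}\ \text{ for }j=0,\dots,\ell\quad\Longrightarrow\quad\|g\|_{(\beta)}\le CM\tau^{-\beta}. \label{scale}
\end{align}

The seminorm $|\cdot|_d$ has three properties that are immediate from its definition.
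\begin{itemize}
\item[(D1)] $|G|_d\le c_d\|G\|_\infty$. If $G(-\infty)=0$, then $\|G\|_\infty\le|G|_d$, and if $G$ is also absolutely continuous, then $|G|_d\le\|G'\|_1$.
\item[(D2)] If $(-1)^jG(x_j)\ge a>0$ at points $x_0<\dots<x_k$, then $|G|_d\ge c_da$.
\item[(D3)] The absolute increments of $G$ over at most $k$ non-overlapping intervals add up to at most $2|G|_d$.
\end{itemize}

Let $P_n$ be the empirical measure, $P$ the true distribution, $\nu=P_n-P$ and $\xi=F_n-F$. Fourier transforms are written $\widetilde\mu(t)=\int e^{itx}d\mu(x)$. A statement holds {\em with high probability} if, for all $n\ge n_0$, it holds on an event of probability at least $1-Cn^{-2}$. The positive constants $c$ and $C$ may change from line to line. They, the index $n_0$ and all $o$-terms are nonrandom and uniform in $h$ and in $f\in\mathcal F^\beta(L)$.

The first lemma involves no probability.

\begin{lemma}\label{det}
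The function $D$ is continuous on $(0,\infty)$. There is a constant $c>0$, depending only on $K$, such that $D(h)\ge c\min\{h,1\}^\ell$ for all $h>0$ and all samples in $[0,1]$.
\end{lemma}
\begin{proof}
Continuity follows from $|D(h)-D(h')|\le c_d\|K_h-K_{h'}\|_1$. By (D1), it suffices to prove the bound for the Kolmogorov distance. For $\varphi\in C_c^\infty$, integration by parts gives
\begin{align}
\Big|\iint\big(\varphi(x+hu)-\varphi(x)\big)K(u)\,du\,dP_n(x)\Big|\le\|\varphi'\|_1D(h). \label{test}
\end{align}
Choose $\varphi$ with $\varphi^{(\ell)}=1$ on $[0,1]$. By Taylor's formula and dominated convergence, the inner integral equals $h^\ell(\int u^\ell K(u)du/\ell!+o(1))$ as $h\to0$, uniformly in $x\in[0,1]$. This proves the bound for $h\le h_0$, where $h_0>0$ depends only on $K$.

Suppose that there is no uniform positive lower bound for $h\ge h_0$. Then there are probability measures $Q_j\to Q$ (weakly) on $[0,1]$ and bandwidths $h_j\to h\in[h_0,\infty]$ such that the Kolmogorov distance between $Q_j$ and $Q_j*K_{h_j}$ tends to $0$. The case $h=\infty$ is impossible, because $|(Q_j*K_{h_j})([0,1])|\le\|K\|_\infty/h_j$. If $h<\infty$, passing to the limit in (\ref{test}) for every $\varphi$ gives $Q=Q*K_h$. Hence $\widetilde K=1$ near $0$, which contradicts $\widetilde K^{(\ell)}(0)\ne0$.
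\end{proof}

A threshold $s$ determines two scales,
\begin{align}
\delta=s^{1/\beta},\qquad H=\min\{s^{1/\ell},(s/k)^{1/(\beta+1)}\},\qquad\text{so that}\qquad s=\delta^\beta=\max\{H^\ell,kH^{\beta+1}\}. \label{scales}
\end{align}
The error will be governed by the stochastic error at bandwidth $\delta$ and the bias at bandwidth $H$, that is, by
$$\rho_n(s):=(n\delta)^{-1/2}+H^\beta .$$
We call a sequence $s=s(n)$ {\em regular} if, for some $\eta>0$ and all large $n$,
\begin{align}
s\le n^{-\eta},\qquad n^{\eta-1}\le\delta\le n^{-\eta}H,\qquad k\sqrt{H/n}\le n^{-\eta}s. \label{regular}
\end{align}
In this case
\begin{align}
H\le n^{-\eta/\ell},\qquad s=o(H^\beta),\qquad kH\le s/H^\beta\to0. \label{conseq}
\end{align}
Constant multiples of regular sequences are regular. If $k$ is fixed, then $s=cn^{-\gamma}$ is regular for every $0<\gamma\le1/2$.

The next lemma collects the stochastic estimates. They are of a standard type, and we include proofs because we need uniformity in $h$ and $f$. Related versions of the first part are in \cite{Stu} and \cite{GN}. The use of bounded differences for $L_1$ errors follows \cite{Dev}.

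\begin{lemma}\label{stoch}
Let $f\in\mathcal F^\beta(L)$, let $s$ be regular, and let $\tau=\tau(n)$ satisfy $n^{\eta-1}\le\tau\le n^{-\eta}$ for some $\eta>0$ and all large $n$. With high probability:
\begin{enumerate}
\item $\sup_{|x-y|\le H}|\xi(x)-\xi(y)|=o(s/k)$ and $\sup_{h\le H}|\xi-\xi*K_h|_d=o(s)$.
\item $\|\nu*K_h\|_1\le C(n\tau)^{-1/2}+Ch^\ell$ for all $h\ge\tau$.
\item If $f\ge a>0$ on an interval $I$ of positive length, then $\|\nu*K_h\|_1\ge c(n\tau)^{-1/2}$ for all $h\le\tau$. Here the constants also depend on $a$ and $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Recall that $f\le L$. Apply Bernstein's inequality to the $O(n^2)$ intervals with endpoints in $\{0,1/n,\dots,1\}$. Any subinterval of $[0,1]$ lies between two of these (the inner one possibly empty) whose lengths differ by at most $2/n$. Hence, with high probability,
$$|\xi(x)-\xi(y)|\le C\Big(\sqrt{\frac{|x-y|\log n}{n}}+\frac{\log n}n\Big)\qquad\text{for all }x,y.$$
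For $|x-y|\le H$ this is $O(\sqrt{H\log n/n})=o(s/k)$ by (\ref{regular}). Putting $y=x-hu$ and integrating against $|K(u)|$ gives the same bound for $\|\xi-\xi*K_h\|_\infty$, $h\le H$. Now use (D1).

2. Let $Z=\sup_{h\ge\tau}\int_{-1}^2|\nu*K_h|$. Since $K$ has bounded variation, $|\widetilde K(ht)|\le C\min\{1,|\tau t|^{-1}\}$ for all $h\ge\tau$. The Cauchy--Schwarz inequality, Plancherel's theorem and $E|\widetilde\nu(t)|^2\le1/n$ give
$$EZ^2\le C\int\min\{1,|\tau t|^{-2}\}\,E|\widetilde\nu(t)|^2dt\le\frac C{n\tau}.$$
Changing one observation changes $Z$ by at most $2\|K\|_1/n$. By the inequality of \cite{McD},
\begin{align}
\Pr(|Z-EZ|>t)\le2\exp(-cnt^2), \label{mcd}
\end{align}
which is $O(n^{-2})$ if $t$ is a fixed positive multiple of $(n\tau)^{-1/2}$. The integral of $|\nu*K_h|$ outside $[-1,2]$ is at most $2\int_{|u|\ge1/h}|K|\le Ch^\ell$.

3. Let $\phi(x)=(1-\cos x)/(\pi x^2)$ be the Fej\'er density, $T=2\tau\int|uK(u)|du$ and $V=\nu*\phi_T$. The Fourier transform of $V$ vanishes outside $[-1/T,1/T]$, so $\|V'\|_1\le\|V\|_1/T$ by Bernstein's inequality for band-limited functions \citep[Ch.~3]{Nik}. For $h\le\tau$ it follows that $\|V-V*K_h\|_1\le\|V\|_1/2$, and therefore
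$$\|\nu*K_h\|_1\ge\|V*K_h\|_1\ge\|V\|_1/2 .$$
For $x\in I$, the variable $\phi_T(x-X_1)$ is bounded by $1/T$, has mean at most $L$, and has second moment between $c/T$ and $C/T$. Since $T\to0$ and $nT\to\infty$, we get $EV(x)^2\ge c/(nT)$ and $EV(x)^4\le C/(nT)^2$. H\"older's inequality gives
$$E|V(x)|\ge(EV(x)^2)^{3/2}(EV(x)^4)^{-1/2}\ge c(nT)^{-1/2}.$$
Integrate over $I$ and use (\ref{mcd}), which also holds for $\|V\|_1$ in place of $Z$.
\end{proof}

By (D1), (\ref{bias}) and the first part of the lemma, with high probability
\begin{align}
D(h)\le Ch^\beta+o(s)\qquad\text{for all }h\le H. \label{small}
\end{align}
This keeps the solutions away from $0$. Their bias is controlled by an interpolation argument, as in the classical analysis of Morozov's principle \citep[Ch.~4]{EHN}.

\begin{theorem}\label{upper}
Let $s$ be regular and $f\in\mathcal F^\beta(L)$. With high probability, (\ref{dp}) has a solution, and every solution satisfies $e(h)\le C\rho_n(s)$.
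\end{theorem}
\begin{proof}
By (\ref{small}) there is $c_1>0$ such that $D(h)\le s/2$ for $h\le c_1\delta$. By Lemma \ref{det} a solution exists, and every solution $h$ satisfies $h\ge c_1\delta$ and $h^\ell\le Cs$. Part 2 of Lemma \ref{stoch} with $\tau=c_1\delta$ gives $\|\nu*K_h\|_1\le C\rho_n(s)$. It remains to bound the $L_1$ norm of $g=f-f*K_h$.

If $s=H^\ell$, then $h\le CH$, and (\ref{bias}) completes the proof. Otherwise $s=kH^{\beta+1}$. Let $J$ be a $C^\infty$ kernel of order $\ell$ supported in $[-1,1]$, and let $R=F_n-\hat F_n^h$. Since $g\,dx=dR-(\nu-\nu*K_h)$,
$$\|g\|_1\le\|g-g*J_H\|_1+\|g*J_H\|_1\le(1+\|K\|_1)\big(\|f-f*J_H\|_1+\|\nu*J_H\|_1\big)+\|dR*J_H\|_1 .$$
The first term on the right is $O(\rho_n(s))$ by (\ref{bias}) and part 2 of Lemma \ref{stoch}, both applied to $J$. The measure $|dR|$ has mass at most $Ch^\ell\le Cs$ outside $[-1,2]$. Hence the integral of $|dR*J_H|$ outside $[-2,3]$ is $O(s)$. On $[-2,3]$ we use
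$$(dR*J_H)(x)=\frac1H\int_{-1}^1\big(R(x-Hu)-R(x)\big)J'(u)\,du .$$
Fix $|t|\le H$, and put $N=\lceil5/H\rceil$ and $y_i=-2+y+iH$. The intervals with endpoints $y_i-t$ and $y_i$ do not overlap. Dividing them into groups of at most $k$, we obtain from (D3) and $kH\to0$ that
$$\int_{-2}^3|R(x-t)-R(x)|\,dx\le\int_0^H\sum_{i=0}^{N-1}|R(y_i-t)-R(y_i)|\,dy\le2H\lceil N/k\rceil D(h)\le\frac{Cs}k .$$
Thus $\int_{-2}^3|dR*J_H|\le Cs/(kH)=CH^\beta$.
\end{proof}

\begin{corollary}\label{best}
The threshold $s^*=(nr_n^2)^{-\beta}$ is regular, and its scales satisfy $(n\delta)^{-1/2}=H^\beta=r_n$. In particular, Theorem \ref{upper} gives $e(h)\le Cr_n$ for $s=s^*$. Moreover, $r_n\ge n^{\eta-\beta/(2\beta+1)}$ for some $\eta>0$ and all large $n$.
\end{corollary}
\begin{proof}
By (\ref{rate}), $r_n$ is the solution $r$ of $\max\{r^{\ell/\beta},kr^{(\beta+1)/\beta}\}=(nr^2)^{-\beta}$. Hence $H=r_n^{1/\beta}$ and $\delta=1/(nr_n^2)$. Our assumptions $\beta<\ell$ and $\kappa<1/(2\beta+1)$ are equivalent to
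$$\frac\beta{2\beta^2+\ell}<\frac1{2\beta+1}\qquad\text{and}\qquad\frac{\beta+\kappa}{2\beta^2+\beta+1}<\frac1{2\beta+1}.$$
So $nH^{2\beta+1}$ grows at least like a power of $n$, which proves the last assertion. Finally, (\ref{regular}) follows from $n\delta=r_n^{-2}$, $\delta/H=(nH^{2\beta+1})^{-1}$, $s^*\le r_n$ and $k\sqrt{H/n}/s^*\le(nH^{2\beta+1})^{-1/2}$.
\end{proof}

For comparison, (\ref{bias}) and part 2 of Lemma \ref{stoch} show that with high probability
\begin{align}
e\big(n^{-1/(2\beta+1)}\big)\le Cn^{-\beta/(2\beta+1)}. \label{fixed}
\end{align}

\section{Lower bounds}

All our lower bounds come from one construction, in which three perturbations are added to a smooth distribution function. Narrow needles of width about $\delta$ determine $D(h)$ for $\delta\ll h\ll H$, although they hardly affect the $L_1$ error. They are shaped so that $D$ overshoots this level at $h=\delta$. Wide bumps of the opposite sign make $D$ drop below the level when $h$ is of order $H$. Finally, a wave with period of order $H$ is almost invisible to $d$, but causes a bias of order $H^\beta$ once it is smoothed away.

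\begin{lemma}\label{construct}
Let $f_0\in\mathcal F^\beta$ be $C^\infty$ and let $\varepsilon>0$. There are $\theta_0>0$ and $A\ge1$ with the following property. For each $0<\theta\le\theta_0$ and each regular $s$, there are constants $c>0$ and $0<\lambda\le1/A$ and, for each large $n$, a $C^\infty$ density $f\in\mathcal F^\beta$ with $\|f-f_0\|_{(\beta)}\le\varepsilon$ such that, with $b=\lambda H$ and with high probability:
\begin{enumerate}
\item $0.9\,\theta s\le D(h)\le1.1\,\theta s$ for all $h\in[A\delta,b/A]$.
\item $D$ takes every value in $[0.9\,\theta s,1.1\,\theta s]$ both on $(0,\delta)$ and on $(Ab,1)$.
\item $D(h)\le(1+\|K\|_1)\theta s$ for all $h\le b/A$, and $D(h)\ge2^{-\ell-3}\theta s$ for all $h\ge A\delta$.
\item $e(h)\ge c(n\delta)^{-1/2}-o(H^\beta)$ for all $h\le A\delta$, and $e(h)\ge cH^\beta-o((n\delta)^{-1/2})$ for all $h\ge b/A$.
\end{enumerate}
\end{lemma}
\begin{proof}
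{\em Needles and bumps.} Choose $a>0$ and a compact interval $I\subset[0,1]$ of positive length on which $f_0\ge2a$. Fix $p,q,\chi\in C_c^\infty(\mathbb R)$ such that
\begin{itemize}
\item $-1/2\le p\le1$, $p(0)=1$ and $(p*K)(0)\le-0.4$,
\item $0\le q\le1$ and $q=1$ near $0$,
\item $0\le\chi\le1$, $\int\chi>0$ and $\chi$ is supported in $I$.
\end{itemize}
Such a $p$ exists: if $p$ tends to $-1/2$ boundedly and pointwise on $\mathbb R\setminus\{0\}$, then $(p*K)(0)\to-1/2$.

Divide $I$ into cells $I_0,\dots,I_k$ of length $w=|I|/(k+1)$ with midpoints $x_0<\dots<x_k$. For a constant $0<\lambda\le1$ to be chosen below and $b=\lambda H$, put
$$U(x)=\sum_{j=0}^k(-1)^jp\Big(\frac{x-x_j}\delta\Big),\qquad B(x)=\sum_{j=0}^k(-1)^jq\Big(\frac{x-x_j}b\Big),\qquad\Psi=U-\frac14B .$$
By (\ref{regular}) and (\ref{conseq}), $\delta/b\to0$ and $b/w\to0$. So for large $n$ the $j$th terms are supported in the interior of $I_j$, and $q((x-x_j)/b)=1$ wherever $p((x-x_j)/\delta)\ne0$. Together with (D1) and (D2), this gives
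\begin{align}
|U|_d=c_d,\qquad\|\Psi\|_\infty\le3/4. \label{levels}
\end{align}
On each cell, the supremum of $|K_h(x-\cdot)|$ is at most its mean plus its variation. Hence
$$\sum_{j=0}^k\sup_{y\in I_j}|K_h(x-y)|\le\frac{\|K\|_1}w+\frac{\mathrm{TV}(K)}h .$$
Also, $\|B'\|_\infty\le\|q'\|_\infty/b$. It follows that, uniformly in $h>0$,
\begin{align}
\|U*K_h\|_\infty\le C_1\frac\delta h+o(1),\qquad\|B*K_h\|_\infty\le C_1\frac bh+o(1),\qquad\|B-B*K_h\|_\infty\le C_1\frac hb, \label{conv}
\end{align}
where $C_1$ depends only on $K$, $p$ and $q$. Fix $A\ge1$ so large that
\begin{align}
2^{\ell+1}C_1/A\le0.01\qquad\text{and}\qquad|\widetilde K(t)|\le1/2\ \text{ for }|t|\ge A. \label{A}
\end{align}

{\em The density.} Let $\lambda\le\min\{\theta,1/A\}$ and $\omega=A^2/b$. With $F_0$ the distribution function of $f_0$, define
$$\Omega(x)=\lambda\omega^{-\beta-1}\chi(x)\sin(\omega x),\qquad F=F_0+\frac{\theta s}{c_d}\Psi+\Omega,\qquad f=F'.$$
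For $0\le j\le\ell$ and large $n$ we have $\|\Psi^{(j+1)}\|_1\le Ck\delta^{-j}$ and $\|\Omega^{(j+1)}\|_1\le C\lambda\omega^{j-\beta}$. Since $s=\delta^\beta$, (\ref{scale}) yields $\|f-f_0\|_{(\beta)}\le C_2\theta$, where $C_2$ depends only on $p,q,\chi,\beta$ and $\ell$. Set $\theta_0=\min\{\varepsilon,a\}/C_2$. Then $\|f-f_0\|_{(\beta)}\le\varepsilon$, $f\ge a$ on $I$, $f=f_0$ outside $I$, and $\int f=1$. Thus $f\in\mathcal F^\beta(\|f_0\|_{(\beta)}+\varepsilon)$, and the estimates of Section 2 apply.

Let $h\le Ab$, so that $h\le H$. By (D1), (\ref{bias}) and (\ref{scales}),
$$|F_0-F_0*K_h|_d+|\Omega-\Omega*K_h|_d\le C(A\lambda H)^\ell+C\lambda kH^{\beta+1}\le C_3\lambda s,$$
where $C_3$ does not depend on $\lambda$. We now fix $\lambda$ so small that also $C_3\lambda\le0.01\,\theta$. Since $F_n=F+\xi$, part 1 of Lemma \ref{stoch} shows that with high probability
\begin{align}
\left|\frac{D(h)}{\theta s}-\frac{|\Psi-\Psi*K_h|_d}{c_d}\right|\le0.02\qquad\text{for all }h\le Ab. \label{approx}
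\end{align}
We can now prove the four assertions.

1. For $h\in[A\delta,b/A]$, (\ref{conv}) and (\ref{A}) give
$$\|\Psi-\Psi*K_h-U\|_\infty\le\|U*K_h\|_\infty+\tfrac14\|B-B*K_h\|_\infty\le0.02 .$$
The claim follows from (D1), (\ref{levels}) and (\ref{approx}).

2. The needles outside $I_j$ contribute at most $\int_{|u|\ge w/(2\delta)}|K|=o(1)$ to $(U*K_\delta)(x_j)$. Together with the last bound in (\ref{conv}), this shows that, uniformly in $j$,
$$(-1)^j(\Psi-\Psi*K_\delta)(x_j)\ge1-(p*K)(0)-o(1)\ge1.4-o(1).$$
By (D2) and (\ref{approx}), $D(\delta)\ge1.3\,\theta s$. At $h=Ab$, (\ref{conv}) gives $\|\Psi*K_h\|_\infty\le0.02$. By (\ref{levels}) and (\ref{approx}), $D(Ab)\le0.8\,\theta s$. Moreover, $D(h)<0.9\,\theta s$ for sufficiently small $h$ by (\ref{small}), and $D(1)>1.1\,\theta s$ by Lemma \ref{det}. Now apply the intermediate value theorem.

3. The upper bound follows from (\ref{levels}) and (\ref{approx}). For the lower bound, let $p$ be supported in $(-t_0,t_0)$, put $t=t_0\delta$, and write $\Delta G(x)=G(x+t)-G(x)$. For large $n$, the points $x_j+it$ with $0\le i\le\ell+1$ lie in $I_j$, and $|\Delta^{\ell+1}U(x_j)|=1$. The function
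$$Q=F_n-\frac{\theta s}{c_d}U=F_0-\frac{\theta s}{4c_d}B+\Omega+\xi$$
satisfies, by part 1 of Lemma \ref{stoch},
$$\|\Delta^{\ell+1}Q\|_\infty\le C\delta^{\ell+1}+C\frac sk\Big(\frac\delta b\Big)^{\ell+1}+CH^{\beta+1}(\delta\omega)^{\ell+1}+o(s/k)=o(s/k).$$
Here we used $k\delta^{\ell+1}\le k\delta s=o(s)$, $H^{\beta+1}\le s/k$ and $\delta\omega\to0$. Convolution with $K_h$ multiplies this bound by at most $\|K\|_1$. Let $h\ge A\delta$ and $R=F_n-\hat F_n^h$. By (\ref{conv}) and (\ref{A}),
$$|\Delta^{\ell+1}R(x_j)|\ge\frac{\theta s}{c_d}\big(1-2^{\ell+1}\|U*K_h\|_\infty\big)-o(s/k)\ge\frac{\theta s}{4k}.$$
Summing over $j=1,\dots,k$ and using (D3), we obtain
$$\frac{\theta s}4\le\sum_{i=0}^\ell\binom\ell i\sum_{j=1}^k|\Delta R(x_j+it)|\le2^{\ell+1}D(h).$$

4. For $h\le A\delta$, the bias is $O(s)=o(H^\beta)$ by (\ref{bias}). The first claim therefore follows from part 3 of Lemma \ref{stoch} with $\tau=A\delta$. For $h\ge b/A$ we have $h\omega\ge A$, so by (\ref{A})
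$$e(h)\ge\big|\widetilde f(\omega)-\widetilde K(h\omega)\big(\widetilde f(\omega)+\widetilde\nu(\omega)\big)\big|\ge\tfrac12|\widetilde f(\omega)|-\tfrac12|\widetilde\nu(\omega)| .$$
The contribution of $\Omega'$ to $\widetilde f(\omega)$ has modulus $\lambda\omega^{-\beta}(\frac12\int\chi+o(1))\ge cH^\beta$. That of $f_0$ is $O(\omega^{-\ell})$, and that of the needles and bumps is at most $\theta s\|\Psi'\|_1/c_d=O(s)$. Both are $o(H^\beta)$. By Hoeffding's inequality, with high probability $|\widetilde\nu(\omega)|\le C\sqrt{\log n/n}=o((n\delta)^{-1/2})$.
\end{proof}

In the next two proofs we fix a $C^\infty$ density $f_0\in\mathcal F^\beta$ with $\|f_0\|_{(\beta)}<L$ and take $\varepsilon=L-\|f_0\|_{(\beta)}$. First we show that Theorem \ref{upper} is sharp for each regular threshold, whichever solution is used.

\begin{theorem}\label{exact}
Let $s$ be regular. There is $c>0$ and, for each large $n$, a density $f\in\mathcal F^\beta(L)$ such that with high probability every solution of (\ref{dp}) satisfies $e(h)\ge c\rho_n(s)$.
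\end{theorem}
\begin{proof}
Fix $\theta\le\theta_0$ with $(1+\|K\|_1)\theta<1$. For those $n$ with $H^\beta\ge(n\delta)^{-1/2}$, take the density from Lemma \ref{construct}. By part 3 every solution exceeds $b/A$, and part 4 gives the claim.

For the other $n$, apply the lemma to the regular sequence $s'=2^{\ell+4}s/\theta$. Its scales $\delta'$ and $H'$ have the same orders as $\delta$ and $H$. By part 3, $D(h)\ge2s$ for $h\ge A\delta'$. So every solution is smaller than $A\delta'$, and part 4 again gives the claim.
\end{proof}

We now remove all conditions on the threshold. Let
$$\mathcal H_n=\{h>0:\ h\text{ is the smallest or the largest solution of (\ref{dp}) for some }s>0\}.$$
This set is determined by the sample. It contains every bandwidth that either prescription can produce, whether the threshold is deterministic, estimated, or supplied by an oracle that knows both $f$ and the sample.

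\begin{theorem}\label{main}
There is $c>0$ such that the following holds for all large $n$.
\begin{enumerate}
\item For every number $s>0$ there is $f\in\mathcal F^\beta(L)$ such that, with high probability, every solution of (\ref{dp}) satisfies $e(h)\ge cr_n$. None of the constants depends on $s$.
\item There is $f\in\mathcal F^\beta(L)$ such that, with high probability, $\inf_{h\in\mathcal H_n}e(h)\ge cr_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma \ref{construct} to the sequence $s^*$ of Corollary \ref{best}. By part 4, with high probability
\begin{align}
e(h)\ge cr_n\qquad\text{for all }h\notin[A\delta,b/A]. \label{outside}
\end{align}

1. Consider the two densities obtained for $\theta=\theta_0$ and $\theta=\theta_0/2$. The two intervals $[0.9\,\theta s^*,1.1\,\theta s^*]$ are disjoint, so one of them does not contain $s$. For the corresponding density, part 1 of the lemma shows that no solution lies in $[A\delta,b/A]$. Now use (\ref{outside}).

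2. Take $\theta=\theta_0$. If $h\in[A\delta,b/A]$, then by parts 1 and 2 of the lemma the value $D(h)$ is also taken at a smaller and at a larger bandwidth. Hence $h\notin\mathcal H_n$, and (\ref{outside}) applies to all of $\mathcal H_n$.
\end{proof}

Together with Corollary \ref{best}, this identifies $r_n$ as the best possible rate. Since $e(h)\le1+\|K\|_1$, the bounds of Theorems \ref{upper} and \ref{exact} also hold for the $L_1$ risk, however the estimator's bandwidth is defined when no solution exists.

The two parts of Theorem \ref{main} cannot be merged into a statement about all solutions for all random thresholds. Indeed, any bandwidth $h$ solves (\ref{dp}) for the threshold $s=D(h)$.

\begin{example}
Let $K$ be the Gaussian or the Epanechnikov kernel, let $d$ be fixed, and let $1\le\beta<2$. Theorems \ref{upper} and \ref{exact} give the following exact worst-case rates on $\mathcal F^\beta(L)$.
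\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
Rule & Order of $s$ & Order of the error & For $\beta=1$\\ \hline
Eggermont and LaRiccia & $n^{-2/5}$ & $n^{-\beta/5}$ & $n^{-1/5}$\\
Vapnik, or a test of fixed level & $n^{-1/2}$ & $n^{-(2\beta-1)/(4\beta)}$ & $n^{-1/4}$\\
Best threshold $s^*$ & $n^{-\beta/(\beta^2+1)}$ & $n^{-\beta^2/(2\beta^2+2)}$ & $n^{-1/4}$\\ \hline
\end{tabular}
\end{center}
The rules of Vapnik and of Eggermont and LaRiccia are the two variants favored by the simulations of \cite{Mil}. Their exponents are the two extremes of the optimal exponent $\beta/(\beta^2+1)$, at $\beta=1$ and as $\beta\to2$. Vapnik's rule has the faster rate for $\beta<(5+\sqrt5)/4\approx1.81$.

Multiple solutions can be far apart. Apply Lemma \ref{construct} with $\beta=1$ and $s=0.6n^{-1/2}/\theta$. For the resulting densities, Vapnik's equation $D(h)=0.6n^{-1/2}$ has, with high probability, one solution below $Cn^{-1/2}$ and another above $cn^{-1/4}$.
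\end{example}

\begin{example}
For $\beta=1$ and any $\ell\ge2$, formula (\ref{rate}) reads $r_n=(nk)^{-1/4}$. A Kuiper distance of order $k\asymp n^\kappa$ with $0<\kappa<1/3$ thus improves the rate, but stays short of $n^{-1/3}$. For general $\beta$, the exponent of $r_n$ tends to that in (\ref{fixed}) as $\kappa$ increases to $1/(2\beta+1)$.
\end{example}

\section{Lower bounds for a fixed density}

The densities in Section 3 change with $n$, whereas the results of \cite{ELR} and \cite{Mil} are almost sure statements about a fixed density. We now show that the loss persists in that setting. The argument is the classical condensation of singularities.

We equip $\mathcal F^\beta$ with the metric induced by $\|\cdot\|_{(\beta)}$, which makes it complete. Its $C^\infty$ members are dense, as one sees by contracting a density slightly towards $1/2$ and then mollifying it.

\begin{theorem}\label{generic}
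Let $\varepsilon_n>0$ tend to $0$. There is a dense $G_\delta$ subset of $\mathcal F^\beta$ such that for each $f$ in this set, with probability $1$,
$$\inf_{h\in\mathcal H_n}\|\hat f_h-f\|_1\ge\varepsilon_nr_n\qquad\text{for infinitely many }n.$$
\end{theorem}
\begin{proof}
Let $\mathcal U_N$ be the set of all $f\in\mathcal F^\beta$ for which there are $n\ge N$ and a Borel set $E\subset\mathbb R^n$ with the following two properties. Under $f$, the sample lies in $E$ with probability greater than $1-1/N$. For all samples in $E$, the inequality of the theorem holds.

We claim that the interior of $\mathcal U_N$ is dense. Take any $C^\infty$ density $f_0\in\mathcal F^\beta$ and any $\varepsilon>0$. The proof of part 2 of Theorem \ref{main} applies to this pair. It gives $c>0$ and, for each large $n$, a density $f$ within distance $\varepsilon$ of $f_0$ and a Borel set $E$ of probability at least $1-Cn^{-2}$ on which
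$$\inf_{h\in\mathcal H_n}\|\hat f_h-f\|_1\ge cr_n .$$
Fix such an $n\ge N$ with $\varepsilon_n\le c/2$ and $Cn^{-2}\le1/(2N)$. Let $g\in\mathcal F^\beta$ satisfy
$$\|g-f\|_1<\min\{cr_n/2,\ 1/(nN)\}.$$
The probabilities of $E$ under $f$ and under $g$ differ by at most $n\|g-f\|_1/2<1/(2N)$. Since $\mathcal H_n$ and $\hat f_h$ depend only on the sample, on $E$ we have $\inf_{h\in\mathcal H_n}\|\hat f_h-g\|_1\ge cr_n/2\ge\varepsilon_nr_n$. Thus $g\in\mathcal U_N$, and $f$ is an interior point of $\mathcal U_N$. This proves the claim.

By Baire's theorem, the intersection of these interiors is a dense $G_\delta$ set. For $f$ in it, there are events $E_N$ with $\Pr(E_N)>1-1/N$ on which the inequality holds for some $n\ge N$. Finally, $\Pr(\limsup_NE_N)\ge\limsup_N\Pr(E_N)=1$.
\end{proof}

In the other direction, Corollary \ref{best} and the Borel--Cantelli lemma show that the threshold $s^*$ gives an error of order $O(r_n)$ almost surely, for every $f\in\mathcal F^\beta$. So the exponent in Theorem \ref{generic} cannot be improved. In the same way, (\ref{fixed}) holds almost surely for all large $n$. Taking $\varepsilon_n=1/\log n$, we see that for a generic density every bandwidth in $\mathcal H_n$ is worse than $n^{-1/(2\beta+1)}$ by a power of $n$, for infinitely many $n$.

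\begin{example}
Raising the order of the kernel can lower the rate. Let $d$ be fixed and $f\in\mathcal F^2$. For the Epanechnikov kernel and $s=0.35n^{-2/5}$, Theorem 3.3 of \cite{Mil} gives $h\asymp n^{-1/5}$ almost surely. By (\ref{bias}) and part 2 of Lemma \ref{stoch}, the error is almost surely $O(n^{-2/5})$, for every such $f$.

Now take any kernel of bounded variation and order $\ell\ge3$. The bandwidth $n^{-1/5}$ still gives the rate $n^{-2/5}$. But $r_n\asymp n^{-4/11}$. Hence, for a generic $f\in\mathcal F^2$, there are almost surely infinitely many $n$ for which both the smallest and the largest solution have error at least $n^{-4/11}/\log n$, whatever the threshold.
\end{example}

\section{Conclusions}

A suitable threshold makes the discrepancy principle attain the rate $n^{-\ell/(2\ell+1)}$ for densities in $W^{\ell,1}$. We have shown that the corresponding statement fails on every Sobolev class of smoothness $1\le\beta<\ell$, and that the best worst-case rate there is exactly $r_n$. The Kolmogorov and Kuiper distances give the same weight to a few narrow features, which matter little in $L_1$, as to a widespread oscillation, which matters a great deal. Since $D$ need not be monotone, even knowledge of the true density does not yield a good threshold for the smallest or the largest solution.

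Our results are asymptotic and concern the $L_1$ error. The upper bounds use the compact support of $f$, while the worst-case lower bounds carry over to any larger class. We have not treated smoothness $\beta<1$, Kuiper distances of order $n^{1/(2\beta+1)}$ or larger, or thresholds that depend on $h$.

\end{document}
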